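# MergeReduce with Deletions: Kernel Density Estimates for Changing Data of Bounded Size

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A coreset summarizes a kernel density estimate with far fewer points than a random sample, and MergeReduce maintains one while points are inserted. When points are also deleted in arbitrary order, its error grows with the length of the stream. We show that deletions cost little memory, provided the data set never holds more than $n$ points and error is measured against $n$.

Consider $T$ insertions and deletions on a grid $[\Delta]^d$ of fixed dimension $d\ge2$, chosen independently of the algorithm's random bits. For any constant $\eta>0$, our one-pass algorithm uses $\varepsilon^{-2d/(d+1)}(T/n)^{\eta}$ bits, up to polylogarithmic factors. With high probability it maintains a weighted subset of the current points that gives every kernel sum within $\varepsilon n$, for all non-increasing radial kernels of height one and all bandwidths. The exponent of $1/\varepsilon$ is the offline one; for sampling it is 2.

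More generally, every finite family of bounded linear queries can be tracked in the memory of its best static summary, times an overhead of the same form, if only the memory kept between updates is counted. Our results concern space. The coreset algorithm takes time polynomial in the domain size and stream length per update.

**Categories and Subject Descriptors:** H.2.4 [**Information Systems**]: Database Management – *Systems*

**Keywords:** Kernel density estimate, coreset, dynamic stream, range counting

## 1. INTRODUCTION

A kernel density estimate (KDE) describes how concentrated a data set is around each location. Zheng, Jestes, Phillips and Li [28] showed how to compress a very large data set into a small subset with nearly the same KDE. Their subsets are much smaller than random samples of equal quality. They can be built before the kernel or bandwidth is chosen, and the MergeReduce framework builds them in one pass.

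Many data sets do not only grow. Suppose a table holds the positions of a fleet of vehicles. Each position report deletes one point and inserts another. The table keeps the same size, but its contents are replaced many times, in no predictable order.

MergeReduce handles this poorly. The error made when a point is compressed stays in the summary after that point is deleted, so the total error grows with the number of updates. Random samples can be maintained under deletions [14], but they need about $1/\varepsilon^2$ points. Section 6.3 of [28] asks whether random sampling is good enough, and finds that it is not for static data. We ask whether it can still be beaten when the data keeps changing.

**Our contributions.** Let the data set have at most $n$ points at every moment of a stream of $T$ updates. We call $\chi=T/n$ the *turnover*.

- We give a one-pass algorithm, *Dynamic MergeReduce* (DMR), for any finite family of bounded linear queries. If the family has offline coresets of size $\varepsilon^{-p}$, DMR achieves error $\varepsilon n$ in $\varepsilon^{-p}\chi^{\eta}$ bits, up to polylogarithmic factors, for any constant $\eta>0$. Its output is a weighted subset of the points currently present (Theorem 1 and Corollary 1).
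- With the same overhead, DMR matches every static summary, whether or not it is a point set. Here only memory kept between updates is counted, and we give no time bound (Theorem 2).
- On a grid of fixed dimension, one such subset serves all non-increasing radial kernels and all bandwidths. It also answers ball and halfspace counting queries (Theorem 3).

The table compares methods that serve all of these kernels in the plane, omitting polylogarithmic factors.

| Method | Memory for error $\varepsilon n$ |
|---|---|
| Dynamic random sampling | $\varepsilon^{-2}$ |
| MergeReduce on insertions and deletions separately | $\varepsilon^{-4/3}\chi^{4/3}$ |
| DMR | $\varepsilon^{-4/3}\chi^{\eta}$ |

To our knowledge, no exponent below 2 was known for discs or halfplanes once the turnover is a large polynomial in $1/\varepsilon$.

The guarantee is relative to the bound $n$. If the data shrinks to $n/\alpha$ points, the normalized error becomes $\alpha\varepsilon$. Sampling does not have this weakness.

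Section 2 states the problem and Section 3 reviews earlier work. Section 4 treats short streams, and Section 5 treats long ones. Section 6 applies the results to kernels, and Section 7 concludes. Two proofs appear in the Appendix.

## 2. PROBLEM FORMULATION

A *kernel* is a function $K(p,x)=\kappa(\|p-x\|)$, where $\kappa$ is non-negative and non-increasing. We scale it so that $\kappa(0)=1$, and regard the bandwidth as part of $\kappa$. For a multiset $P$,
$$\mathrm{KDE}_P(x)=\frac1{|P|}\sum_{p\in P}K(p,x).$$

It is convenient to work more generally. Let $U$ be a domain of $N\ge2$ points, let $X$ be a finite set of queries, and let $W:X\times U\to[-1,1]$. For $z\in\mathbb R^U$, write $(Wz)(x)=\sum_yW(x,y)z_y$. Let $e_y$ be the unit vector at $y$. We identify a multiset $P$ with its vector of multiplicities and put $\mu_P=P/|P|$.

We use two measures of static complexity.

- The *coreset size* $m(\varepsilon)$ is the least integer $m\ge1/\varepsilon$ such that every nonempty multiset $P$ has a sub-multiset $Q$ of at most $m$ points with $\|W\mu_P-W\mu_Q\|_\infty\le\varepsilon$. By sampling, $m(\varepsilon)=O(\varepsilon^{-2}\log(2|X|))$.
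- An *$\varepsilon$-cover* is a finite family of functions on $X$ such that, for every probability vector $\mu$, some member is within $\varepsilon$ of $W\mu$ in $\ell_\infty$.

Any static structure that answers all queries within $\varepsilon$ from $s$ stored bits gives an $\varepsilon$-cover with at most $2^s$ members. Coresets give one with at most $(N+1)^{m(\varepsilon)}$ members.

A *stream* starts from $P_0=\emptyset$. Each update inserts a point or deletes a point that is present, and $P_t$ is the multiset after $t$ updates. We assume $|P_t|\le n$ for all $t\le T$, where $n\le T$ are known. The stream does not depend on the algorithm's random bits.

**Definition 1 (Dynamic Approximation)** An algorithm maintains an *$(\varepsilon,\delta)$-approximation* if it reads the stream once, reports a function $g_t$ on $X$ after each update, and
$$\Pr\big[\|g_t-WP_t\|_\infty\le\varepsilon n\ \text{ for all }t\le T\big]\ge1-\delta.$$
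It maintains an *$(\varepsilon,\delta)$-coreset* if, on this event, $g_t=|P_t|\,Wq_t$ for an explicitly stored probability vector $q_t$ supported on $P_t$, whenever $P_t\neq\emptyset$. □

Throughout, $0<\varepsilon,\delta<1/2$, and
$$\lambda=\Big\lceil C\log\frac{|X|NT}{\varepsilon\delta}\Big\rceil$$
for a large absolute constant $C$. The letter $\gamma$ denotes a working accuracy with $\log(1/\gamma)=O(\lambda^2)$. We assume that an entry of $W$ can be computed in $\lambda^{O(1)}$ time and space.

## 3. BACKGROUND AND RELATED WORK

Coresets that beat sampling come from discrepancy theory. For balls and halfspaces in fixed dimension $d\ge2$, Matoušek, Welzl and Wernisch [24] obtain size $\varepsilon^{-2d/(d+1)}$ up to logarithms. This exponent is optimal for unweighted subsets; see [25]. Joshi et al. [21] observed that a coreset for balls serves radial kernels. Smaller coresets exist for particular kernels [4, 25, 26, 28].

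MergeReduce goes back to Chazelle and Matoušek [6]. It extends to insertion-only streams [2, 27] and to distributed data [1, 28]. It supports deletions if all of the data is kept [17], which we do not allow.

In small space, deletions are usually handled by linear sketches. These provide random samples [14, 20] and sketches for particular kernels [11]. Bulanek et al. [5] build such sketches from matrix factorizations, for queries such as ranks. Other work restricts the deletions. Sliding windows delete the oldest point first [12]. The bounded deletion model [19] limits the total number of updates relative to the final size, so in our terms it limits $\chi$.

Li, Nguyen and Woodruff [23] reduce algorithms for unrestricted streams to linear sketches. Kallaugher and Price [22] show that promises about the stream can break this equivalence. DMR relies on such a promise, and its state depends on the order of the updates. Linear sketches are combined with an online learner, for the different goal of adversarial robustness, in [15].

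Several of our ingredients are adapted from earlier work:

- Reweighting a sample to match known totals is calibration [13]; see also [16].
- Expanding all columns of a matrix in a few of them is skeletonization [9]. We find the columns by a leave-one-out argument as in [10], using an entropy inequality as in [18].
- Chen et al. [8] keep one part of a kernel sum exactly and approximate the remainder, in insertion-only streams.
- Doubling the weights of badly served queries is the reweighting method of [7].

The new step is to use this reweighting to choose a sketch before its data arrives, so that few past errors can affect any one query.

## 4. WARM-UP: SHORT STREAMS

**Baseline method: random sampling (RS).** We use the sampler of Jayaram and Woodruff [20], with the domain padded as needed. For any $\zeta>0$ it processes insertions and deletions in $\log^{O(1)}(NT/\zeta)$ bits. At each time with $P_t\ne\emptyset$, its output is within total variation distance $\zeta$ of $\mu_{P_t}$.

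We run many independent samplers, and set $\zeta$ to $\delta/(2T)$ divided by their number. Each sampler can be coupled separately with one whose outputs have exactly the right distribution. At a cost of $\delta/2$ in failure probability, we therefore treat all outputs as exact. Outputs of one sampler at different times may be dependent.

**Sample reweighting (SR).** With equal weights, a sample needs about $1/\gamma^2$ points for error $\gamma$. With well-chosen weights it needs little more than a coreset does.

**Lemma 1** *Let $\gamma<1/32$. There is $M_0=m(\gamma)\lambda^{O(1)}$ with the following property. For every probability vector $\mu$, with probability at least $1-2^{-\lambda}$, a list of $M_0$ independent draws from $\mu$ supports a probability vector $q$ with $\|Wq-W\mu\|_\infty\le34\gamma$.*

The proof is in the Appendix. When $W\mu$ is known, convex optimization finds weights with error at most $35\gamma$ (Section 5.4). So RS already holds suitable points, and the difficulty is to track $WP_t$ well enough to weight them.

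**Two-sided MergeReduce (MR±).** For a short run of updates, we summarize the insertions and the deletions separately and subtract.

**Lemma 2** *For a run of at most $n$ updates with net change $z$, MR± maintains a vector $q$ with $m(\gamma)\lambda^{O(1)}$ nonzero entries and $\|Wq-Wz\|_\infty\le35\lambda\gamma n$. Its failure probability is at most $2^{-\lambda}$ per update.*

PROOF. For each sign, keep non-negative vectors whose masses are distinct powers of two, each supported on at most $M_0$ points. An update creates a vector of mass one. When two vectors have equal mass, add them, draw $M_0$ points from the sum, and reweight by Lemma 1. This adds error at most $35\gamma$ times the mass. Each update takes part in at most $\log_2n\le\lambda$ merges, and there are fewer merges than updates. □

Applied to the whole stream, this method has error proportional to $\gamma T$, so it needs $\gamma\approx\varepsilon/\chi$. Even if independent errors reduced $\chi$ to $\sqrt\chi$, it would not beat RS for planar discs once $\chi\ge1/\varepsilon$.

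## 5. LONG STREAMS

However long a block of updates is, its net change has $\ell_1$ norm at most $2n$. It therefore has a small summary. The obstacle is that adding the summaries of $b$ sub-blocks multiplies the error by $b$.

We will also process each sub-block directly, with a sketch whose error does not depend on the number of updates. This sketch answers only most queries, but it reports which ones it cannot answer. We arrange that each query is left unanswered in at most $\lambda$ of the $b$ sub-blocks. Only there does it inherit old error, so the factor $b$ drops to $\lambda$.

### 5.1 Skeleton Expansions

Suppose $W$ has a $\gamma$-cover with at most $2^h$ members, where $h\ge1$. Let $k=O(h)$ be the least positive integer with
$$k\ge16\ln\big((k+1)2^h\big).\tag{1}$$
Fix a distribution $\nu$ on the queries. A list $(s_j)$ of points *represents* $y\in U$ if there are coefficients $c$ with $\|c\|_2\le1$ whose residual $r(x)=W(x,y)-\sum_jc_jW(x,s_j)$ satisfies
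$$\phi(c):=\max\Big\{\frac{\|r\|_\infty}{4\gamma k},\ \frac{\|r\|_{L_2(\nu)}}{8\gamma\sqrt k}\Big\}\le1.$$

**Lemma 3** *In every list of $k$ points, at least $k/2$ entries are represented by the other $k-1$.*

The proof is in the Appendix. It yields one short list, the *skeleton*, that serves the whole domain.

**Lemma 4** *A randomized procedure, which uses $\nu$ but not the stream, finds the following with probability at least $1-2^{-\lambda}$: a set $S$ of at most $2\lambda k$ points, and a rule giving each $y\in U$ a vector $c(y)$ supported on $S$. The residuals $r(\cdot,y)=W(e_y-c(y))$ satisfy*
$$\max_x|r(x,y)|\le8\gamma k,\qquad \mathbb E_{x\sim\nu}\,r(x,y)^2\le256\gamma^2k\qquad\text{for every }y\in U.\tag{2}$$

PROOF. Fix a deterministic solver that minimizes $\phi$ over the unit ball to additive error 1. A list *accepts* $y$ if the solver returns coefficients with $\phi\le2$. These coefficients satisfy (2), and a list accepts every point it represents.

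Run at most $2\lambda$ rounds. In each, draw $k-1$ points independently and uniformly from those that no earlier list accepts. By Lemma 3 and symmetry, a further independent draw would be represented with probability at least $1/2$. So the expected number of unaccepted points at least halves in each round, and ends at most $N2^{-2\lambda}\le2^{-\lambda}$. Let $S$ be the union of the lists, and take $c(y)$ from the first list that accepts $y$. □

We store only the lists, and recompute $c(y)$ when it is needed.

### 5.2 Self-Checking Sketches

Consider a block of updates that begins just after time $a$. At time $t$ its net change is $z=P_t-P_a$. Given a skeleton, we maintain
$$\theta=\sum_yz_y\,c(y)$$
exactly, by adding or subtracting $c(y)$ at each update. We estimate the remainder $z-\theta$ by sampling.

Choose an integer $b\ge1$ and a tolerance $0<\tau\le\gamma n$, and put
$$M=\big\lceil4096\,\lambda kb\,(\gamma n/\tau)^2\big\rceil.$$
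Take $M$ samplers that have run since time 0. Let sampler $j$ output $y_j$ at time $t$ and $y'_j$ at time $a$. Define
$$\hat z=\theta+\frac1M\sum_{j=1}^M\Big(|P_t|\big(e_{y_j}-c(y_j)\big)-|P_a|\big(e_{y'_j}-c(y'_j)\big)\Big),$$
omitting terms for an empty multiset. Then $\mathbb E\hat z=z$, and $\hat z$ has at most $|S|+2M$ nonzero entries.

The *sketch* consists of $2\lambda$ such vectors $\hat z_1,\dots,\hat z_{2\lambda}$, built from independent samplers and the same skeleton. Write $Y_i=W\hat z_i$. The sketch *flags* a query $x$ if $|Y_i(x)-Y_1(x)|>\tau$ for some $i$. Otherwise it *answers* $Y_1(x)$.

**Lemma 5** *Fix a skeleton satisfying (2), and let the samplers be independent of it. At any fixed time $t$:*

*(a) the expected $\nu$-measure of the flagged queries is at most $1/b$;*

*(b) for each $x$, the probability that $x$ is answered with error more than $5\tau$ is at most $e^{-\lambda/16}$.*

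PROOF. Apart from the constant $(W\theta)(x)$, each $Y_i(x)$ is the average of $M$ independent copies of
$$\xi=|P_t|\,r(x,y)-|P_a|\,r(x,y').$$
By (2), $|\xi|\le16\gamma kn$ and $\mathbb E_{x\sim\nu}\mathbb E\,\xi^2\le1024\gamma^2n^2k$. Let $v_x$ be the variance of $Y_1(x)$, so that $v_x\le\mathbb E\xi^2/M$.

(a) By Chebyshev's inequality and a union bound, $x$ is flagged with probability at most $4\lambda v_x/\tau^2$. Averaging over $\nu$ gives at most $4096\lambda k(\gamma n/\tau)^2/M\le1/b$.

(b) First suppose $v_x\le4\tau^2$. If $x$ is answered with error more than $5\tau$, then all $2\lambda$ estimates have error more than $4\tau$. By Chebyshev's inequality this has probability at most $4^{-2\lambda}$.

Now suppose $v_x>4\tau^2$, and let $D=Y_1(x)-Y_2(x)$. This is a sum of $M$ independent centered terms, each at most $32\gamma kn/M\le\tau$ in absolute value. Since $\mathbb ED^2=2v_x>\tau^2$,
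$$\mathbb ED^4\le3(\mathbb ED^2)^2+\tau^2\,\mathbb ED^2\le4(\mathbb ED^2)^2.$$
The Paley–Zygmund inequality gives $\Pr[D^2>v_x]\ge1/16$. In that event $|D|>2\tau$, so $x$ is flagged. There are $\lambda$ disjoint pairs of estimates, so $x$ is answered with probability at most $(15/16)^\lambda\le e^{-\lambda/16}$. □

Part (a) holds whatever the block contains, because (2) holds for every point of the domain. This is what allows us to choose $\nu$ before the block begins.

### 5.3 The Dynamic MergeReduce Algorithm

Choose an integer $L$ with $1\le L\le\log_2(2\chi)$, and set
$$b=\lceil\chi^{1/L}\rceil,\qquad\gamma=\frac{\varepsilon}{60\,b\,(2\lambda)^{L+1}},\qquad\tau=\gamma n.\tag{3}$$
We use the $\gamma$-cover given by coresets, so $k=O(m(\gamma)\log N)$.

**Blocks and samplers.** For $0\le\ell\le L$, cut the stream into *level-$\ell$ blocks* of $nb^\ell$ updates; the last may be shorter. A block of level $\ell\ge1$ consists of at most $b$ *children* of level $\ell-1$. A single level-$L$ block contains the whole stream. For the current block of each level we compute a *summary*: a sparse vector $q$ such that $Wq$ approximates $Wz$, where $z$ is the block's net change so far.

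From time 0 we run $b+1$ independent groups of samplers. Group 0 has $M_0$ samplers, and groups $1,\dots,b$ have $2\lambda M$ each. We record their outputs at the start of a block for use within that block.

Level-0 blocks are summarized by MR±. A block of higher level uses three steps.

**The sketch step.** When child $i$ begins, let $f(x)$ count the earlier children of this block whose final sketches flag $x$. Put $\nu_i(x)\propto2^{f(x)}$. Build a skeleton for $\nu_i$ with fresh random bits, and sketch child $i$ using sampler group $i$. If the skeleton procedure fails, use zero vectors, which flag nothing. When the child ends, keep its sketch and its summary until the block ends.

**The merge step.** At time $t$, treat the current child as if it had just ended. Let $Y^{(i)}$ denote the answers of the sketch of child $i$, and let $q^{(i)}$ be its summary. Define
$$g(x)=\sum_{i\text{ does not flag }x}Y^{(i)}(x)+\sum_{i\text{ flags }x}(Wq^{(i)})(x).\tag{4}$$

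**The reduce step.** Suppose the block began just after time $a$. Choose probability vectors $p$ and $p'$, supported on the outputs of group 0 at times $t$ and $a$ respectively, so that
$$q=|P_t|\,p-|P_a|\,p'$$
minimizes $\|Wq-g\|_\infty$ to within $\tau$. This $q$ is the block's summary.

For the level-$L$ block we have $P_a=\emptyset$, and DMR reports $q_t=p$.

**Lemma 6** *Fix a level $\ell\ge1$ and a time $t$. With probability at least $1-e|X|2^{-\lambda}$, no query is flagged by more than $\lambda$ of the children in (4).*

PROOF. Let $\Phi_i=\sum_x2^{f_i(x)}$, where $f_i$ counts flags among the first $i$ children. If $B_i$ is the set flagged by child $i$, then $\Phi_i=\Phi_{i-1}(1+\nu_i(B_i))$.

The value $\Phi_{i-1}$, the distribution $\nu_i$ and the skeleton of child $i$ are determined by groups $1,\dots,i-1$ and the random bits used for this block's first $i$ skeletons. They do not depend on any summary, or on the sketches made for other blocks. Hence they are independent of group $i$, even though that group is reused elsewhere.

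Conditioning on them and applying Lemma 5(a) gives $\mathbb E\Phi_i\le(1+1/b)\,\mathbb E\Phi_{i-1}$. Since $\Phi_0=|X|$ and $i\le b$, we get $\mathbb E\Phi_i\le e|X|$. A query with more than $\lambda$ flags forces $\Phi_i>2^\lambda$, and Markov's inequality finishes the proof. □

**Theorem 1** *For any $W:X\times U\to[-1,1]$ and any stream as in Section 2, DMR with parameters (3) maintains an $(\varepsilon,\delta)$-coreset of $m(\gamma)\lambda^{O(1)}$ points, using*

- *$b^2\,m(\gamma)\,\lambda^{O(1)}$ bits of memory, including working space, and*
- *time polynomial in $|X|$, $N$, $T$, $1/\gamma$ and $1/\delta$ per update.*

PROOF. Consider the following events:

- Lemma 1 holds for group 0 at all times;
- MR± never fails;
- all skeletons satisfy (2);
- no sketch ever answers with error more than $5\tau$;
- Lemma 6 holds at all levels and times.

A union bound shows that one of them fails with probability $O(LT|X|e^{-\lambda/16})\le\delta/2$. The samplers account for the other $\delta/2$. Assume that all of these events hold.

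Let $E_\ell$ be the largest error of a level-$\ell$ summary at any time. Lemma 2 gives $E_0\le35\lambda\tau$. Now take a block of level $\ell\ge1$ with net change $z$. The first sum in (4) has at most $b$ terms and the second has at most $\lambda$, so
$$\|g-Wz\|_\infty\le\omega:=5b\tau+\lambda E_{\ell-1}.$$
By Lemma 1, some choice of $p,p'$ gives error at most $68\tau$ against $Wz$. The reduce step therefore finds $q$ with $\|Wq-g\|_\infty\le\omega+69\tau$, and
$$E_\ell\le2\omega+69\tau\le2\lambda E_{\ell-1}+79b\tau.$$
Unrolling the recurrence,
$$E_L\le(2\lambda)^L(35\lambda+79b)\tau\le60\,b\,(2\lambda)^{L+1}\gamma n=\varepsilon n.$$

For the memory bound, note that $M=O(\lambda kb)$. There are $M_0+2\lambda Mb$ samplers. Each of the $L\le\lambda$ levels holds one skeleton, recorded sampler outputs, at most $b$ summaries, and at most $b$ sketches of $2\lambda(|S|+2M)$ entries. Each sampler or entry takes $\lambda^{O(1)}$ bits. The total is $b^2m(\gamma)\lambda^{O(1)}$. Working space and time are treated in Section 5.4. □

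By (3), $b^2(\varepsilon/\gamma)^2\lambda^{O(1)}$ is at most
$$\Gamma:=\chi^{4/L}(2\lambda)^{2L}\lambda^{O(1)}.\tag{5}$$
Two choices of $L$ are useful.

- For a constant $\eta>0$, taking $L=\min\{\lceil4/\eta\rceil,\lfloor\log_2(2\chi)\rfloor\}$ gives $\Gamma\le\chi^\eta\lambda^{O(1+1/\eta)}$.
- Taking $L=\max\{1,\lfloor\sqrt{\log\chi/\log\lambda}\rfloor\}$ gives $\Gamma\le2^{O(\sqrt{\log\chi\,\log\lambda})}\lambda^{O(1)}$.

**Corollary 1** *Suppose $m(\gamma)\le A\gamma^{-p}\log^{O(1)}(1/\gamma)$ for all $\gamma<1/32$, where $1\le p\le2$. Then DMR maintains an $(\varepsilon,\delta)$-coreset in $A\varepsilon^{-p}\Gamma$ bits.*

### 5.4 Implementation in Small Space

DMR never stores a table indexed by $X$ or $U$. Given $x$, it computes the flags of $x$, the weight $2^{f(x)}$ and the value $g(x)$ directly from stored sparse vectors. It samples the unaccepted points in Lemma 4 by scanning $U$.

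Every optimization above minimizes a convex function over a Euclidean ball or a product of at most two simplices. The dimension is $m(\gamma)\lambda^{O(1)}$. The ratio of the Lipschitz constant to the required accuracy is polynomial in $\lambda/\gamma$, and a value and subgradient are found by scanning $X$. Projected subgradient descent therefore runs in polynomial time and stores a constant number of vectors.

All of this is done in deterministic fixed-point arithmetic with $\lambda^{O(1)}$ bits. In particular, $c(y)$ is identical each time it is recomputed for a given child. Insertions and deletions within that child thus cancel exactly in $\theta$.

### 5.5 Arbitrary Static Summaries

The definition in [28] allows a summary that is not a point set. DMR can compete with these too. In this subsection we count only the memory kept between updates, and allow a read-only table that depends on $W$ and the parameters.

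**Theorem 2** *If $W$ has an $\varepsilon$-cover with at most $2^s$ members, where $s\ge1$, then an $(\varepsilon,\delta)$-approximation can be maintained in $s\,\Gamma$ bits, with $\Gamma$ as in (5).*

PROOF. We may assume $s=O(\lambda^2/\varepsilon^2)$, since sampling gives such a cover. Let $\gamma$ be as in (3). We first build a $\gamma$-cover $\mathcal G$ whose members have the form $W\mu$, with
$$h:=\log_2(2|\mathcal G|)\le s(\varepsilon/\gamma)^2\lambda^{O(1)}.$$

Given $\mu$, sampling gives a multiset $P$ of $n'=O(\lambda/\gamma^2)$ points with $\|W\mu_P-W\mu\|_\infty\le\gamma/4$. Apply Lemmas 4 and 5, using the $\varepsilon$-cover, to a block that inserts $P$. In this application take size bound $n'$, parameter $b=4$ and tolerance $\gamma n'/20$. Let $\nu$ be uniform on the queries not yet answered.

With positive probability the sketch flags at most half of these queries and answers the rest within $\gamma n'/4$. Record such a sketch and repeat. After at most $1+\log_2|X|$ rounds, every query is answered. The record has $s(\varepsilon/\gamma)^2\lambda^{O(1)}$ bits and determines $W\mu$ within $\gamma/2$. For each record that occurs, put one corresponding $W\mu$ in $\mathcal G$.

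Now run DMR with the cover $\mathcal G$, so that $k=O(h)$, and make two changes.

- The reduce step chooses the best function $|P_t|G-|P_a|G'$ with $G,G'\in\mathcal G$. Some such function is within $2\tau$ of $Wz$.
- MR± stores each merged part as a mass and a member of $\mathcal G$. The average of two normalized parts again has the form $W\mu$, so a member of $\mathcal G$ is within $\gamma$ of it.

Both errors are smaller than those used in the proof of Theorem 1, so its recurrence still holds. The memory is $b^2h\lambda^{O(1)}\le s\,\Gamma$. □

Conversely, consider an algorithm whose reports are determined by its memory. If $n\ge\lambda/\varepsilon^2$, its possible reports after $n$ insertions, divided by $n$, form a $2\varepsilon$-cover. So for every $W$, Theorem 2 is then optimal up to the factor $\Gamma$ and a factor of 2 in $\varepsilon$.

## 6. KERNEL DENSITY ESTIMATES

For a probability vector $q$, write $\mathrm{KDE}_q(x)=\sum_pq_pK(p,x)$.

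**Theorem 3** *Fix $d\ge2$ and $\eta>0$. For a stream as in Section 2 on the grid $[\Delta]^d$, DMR uses*
$$\varepsilon^{-2d/(d+1)}\,(T/n)^{\eta}\,\log^{O(1)}\!\frac{\Delta T}{\varepsilon\delta}$$
*bits, and time polynomial in $\Delta T/(\varepsilon\delta)$ per update. With probability at least $1-\delta$, at every time with $P_t\ne\emptyset$ it holds a probability vector $q_t$ supported on $P_t$ such that*
$$\sup_{x\in\mathbb R^d}\big|\mathrm{KDE}_{q_t}(x)-\mathrm{KDE}_{P_t}(x)\big|\le\varepsilon\,\frac n{|P_t|}$$
*for all kernels of Section 2 simultaneously. The same bound holds for the fraction of points in every ball and every halfspace. The hidden constants depend on $d$ and $\eta$.*

PROOF. Consider a subset of the grid cut out by a ball or halfspace, open or closed. There is a function $a_0\|p\|^2+a\cdot p+a'$ with $a_0\ge0$ that is at most $-1$ on this subset and at least $1$ on the other grid points. These are linear constraints on $d+2$ unknowns. By Cramer's rule they have an integer solution with entries bounded by $\Delta^{O(1)}$.

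Let $X$ be the set of all inequalities $a_0\|p\|^2+a\cdot p+a'\le0$ with such coefficients, and let $W$ be their incidence matrix. Then $|X|=\Delta^{O(1)}$.

Any $j$ balls and halfspaces divide $\mathbb R^d$ into $O(j^d)$ membership classes. For range spaces with this property, Matoušek, Welzl and Wernisch [24] prove
$$m(\gamma)\le\gamma^{-2d/(d+1)}\log^{O(1)}(1/\gamma).$$
Theorem 1 and Corollary 1 now give the claims for balls and halfspaces.

For kernels we integrate over level sets, as in [21]. For every probability vector $q$,
$$\mathrm{KDE}_q(x)=\int_0^1q\big(\{p:K(p,x)>u\})\,du.$$
Each level set meets the grid in the same points as some ball. So the integrands for $q_t$ and $\mu_{P_t}$ differ by at most $\varepsilon n/|P_t|$. □

For example, take planar data whose size stays between $n/2$ and $n$ after loading. Suppose its turnover is polynomial in $1/\varepsilon$ and $\log(\Delta T/\delta)=\varepsilon^{-o(1)}$. With the second choice of $L$, DMR then keeps every KDE within $\varepsilon$ in $\varepsilon^{-4/3-o(1)}$ bits.

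**Particular kernels.** Better static bounds transfer in the same way. For a Gaussian of fixed bandwidth, $m(\varepsilon)=O(\varepsilon^{-1}\sqrt{d\log(1/\varepsilon)})$ [26]. With data and queries on $[\Delta]^d$, Corollary 1 gives $\varepsilon^{-1}\chi^\eta$ bits times a polynomial in $d$ and the logarithms. The update time is then exponential in $d$.

## 7. CONCLUSION

When error is measured against a bound on the size of the data, the advantage of coresets over random samples survives deletions in any order. This holds for every finite family of bounded linear queries, with an overhead that is subpolynomial in the turnover. For kernel density estimates it gives one weighted subset of the current data, chosen without knowing the kernel or bandwidth.

The bounds are asymptotic. The logarithmic factors are large, and we have not implemented DMR. It remains open whether the dependence on the turnover can be made polylogarithmic, and whether geometric partitions can replace the scans of the domain to give fast updates.

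## 8. REFERENCES

[1] P. K. Agarwal, G. Cormode, Z. Huang, J. M. Phillips, Z. Wei, and K. Yi. Mergeable summaries. *ACM TODS*, 38(4), 2013.

[2] A. Bagchi, A. Chaudhary, D. Eppstein, and M. T. Goodrich. Deterministic sampling and range counting in geometric data streams. *ACM Transactions on Algorithms*, 3(2), 2007.

[3] P. L. Bartlett. The sample complexity of pattern classification with neural networks: the size of the weights is more important than the size of the network. *IEEE Transactions on Information Theory*, 44(2), 1998.

[4] R. Bozzai and T. Rothvoss. Stronger coreset bounds for kernel density estimators via chaining. arXiv:2310.08548, 2023.

[5] J. Bulanek, R. Kumar, R. Meka, J. Nelson, and T. Sarlos. A matrix factorization approach in turnstile streaming. arXiv:2607.28819, 2026.

[6] B. Chazelle and J. Matoušek. On linear-time deterministic algorithms for optimization problems in fixed dimension. *Journal of Algorithms*, 21, 1996.

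[7] B. Chazelle and E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete and Computational Geometry*, 4, 1989.

[8] J. Y. Chen, Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova, and B. Prokhorov. Towards tight bounds for streaming attention. arXiv:2606.07205, 2026.

[9] H. Cheng, Z. Gimbutas, P.-G. Martinsson, and V. Rokhlin. On the compression of low rank matrices. *SIAM Journal on Scientific Computing*, 26(4), 2005.

[10] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. In *ITCS*, 2015.

[11] B. Coleman and A. Shrivastava. Sub-linear RACE sketches for approximate kernel density estimation on streaming data. In *WWW*, 2020.

[12] V. Danait, S. Das, and S. Bhore. Sublinear sketches for approximate nearest neighbor and kernel density estimation. arXiv:2510.23039, 2025.

[13] J.-C. Deville and C.-E. Särndal. Calibration estimators in survey sampling. *Journal of the American Statistical Association*, 87, 1992.

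[14] G. Frahling, P. Indyk, and C. Sohler. Sampling in dynamic data streams and applications. In *SoCG*, 2005.

[15] E. Gribelyuk, H. Lin, D. P. Woodruff, H. Yu, and S. Zhou. Adversarial robustness on insertion-deletion streams. In *STOC*, 2026.

[16] S. Hayakawa, H. Oberhauser, and T. Lyons. Positively weighted kernel quadrature via subsampling. In *NeurIPS*, 2022.

[17] M. Henzinger and S. Kale. Fully-dynamic coresets. In *ESA*, 2020.

[18] R. Impagliazzo, C. Moore, and A. Russell. An entropic proof of Chang's inequality. *SIAM Journal on Discrete Mathematics*, 28(1), 2014.

[19] R. Jayaram and D. P. Woodruff. Data streams with bounded deletions. In *PODS*, 2018.

[20] R. Jayaram and D. P. Woodruff. Perfect $L_p$ sampling in a data stream. In *FOCS*, 2018.

[21] S. Joshi, R. V. Kommaraju, J. M. Phillips, and S. Venkatasubramanian. Comparing distributions and shapes using the kernel distance. In *SoCG*, 2011.

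[22] J. Kallaugher and E. Price. Separations and equivalences between turnstile streaming and linear sketching. In *STOC*, 2020.

[23] Y. Li, H. L. Nguyen, and D. P. Woodruff. Turnstile streaming algorithms might as well be linear sketches. In *STOC*, 2014.

[24] J. Matoušek, E. Welzl, and L. Wernisch. Discrepancy and approximations for bounded VC-dimension. *Combinatorica*, 13(4), 1993.

[25] J. M. Phillips. ε-samples for kernels. In *SODA*, 2013.

[26] J. M. Phillips and W. M. Tai. Near-optimal coresets of kernel density estimates. *Discrete and Computational Geometry*, 63, 2020.

[27] S. Suri, C. D. Tóth, and Y. Zhou. Range counting over multidimensional data streams. *Discrete and Computational Geometry*, 36, 2006.

[28] Y. Zheng, J. Jestes, J. M. Phillips, and F. Li. Quality and efficiency in kernel density estimates for large data. In *SIGMOD*, 2013.

## 9. APPENDIX

PROOF OF LEMMA 1: Put $m=m(\gamma)$, and let $\mathcal F=\{u^{\top}W:\|u\|_1\le1\}$. This is a symmetric convex class of functions from $U$ to $[-1,1]$.

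Points $y_1,\dots,y_j$ are *$\rho$-shattered* if there are thresholds $a_i$ such that, for every sign vector $\beta$, some $f_\beta\in\mathcal F$ has $\beta_i(f_\beta(y_i)-a_i)\ge\rho$ for all $i$. Let $\mathrm{fat}(\rho)$ be the largest such $j$. We first show
$$\mathrm{fat}(\rho)\le3\gamma m/\rho\qquad(\gamma<\rho\le1).\tag{6}$$

Suppose $y_1,\dots,y_j$ are $\rho$-shattered. The functions $(f_\beta-f_{-\beta})/2$ lie in $\mathcal F$. They show that $\|Wz\|_\infty\ge\rho\|z\|_1$ for every $z$ supported on these points.

Let $j'=\min\{j,2m+1\}$. Form a multiset $P$ of size $2m$ with one copy of each of $y_1,\dots,y_{j'-1}$ and all remaining copies at $y_{j'}$. A coreset of at most $m$ points gives each of the first $j'-1$ points mass either $0$ or at least $1/m$. Its true mass is $1/(2m)$, so
$$\gamma\ge\rho\,\frac{j'-1}{2m}.$$
As $\rho>\gamma$, this forces $j'=j\le1+2\gamma m/\rho$. Since $\gamma m\ge1$, (6) follows.

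We now use the following margin bound [3, Theorem 1]. Let $\mathcal H$ be a class of real functions, $0<\rho<1$ and $0<\zeta<1/2$. With probability at least $1-\zeta$ over $M_0$ independent draws from $\mu$, every $\psi\in\mathcal H$ that is at least $\rho$ on all draws satisfies
$$\mu(\psi<0)=O\Big(\frac{\mathrm{fat}_{\mathcal H}(\rho/16)\log^2M_0+\log(1/\zeta)}{M_0}\Big).$$

Apply it to $\mathcal H=\{a+\rho-f:f\in\mathcal F\}$, which shatters the same sets as $\mathcal F$. Do so for every multiple $a$ of $\gamma$ in $[-2,2]$, and every $\rho=2^i\gamma<1$ with $i\ge5$. Let $\zeta$ be $2^{-\lambda}$ divided by the number of pairs $(a,\rho)$. With probability at least $1-2^{-\lambda}$, all of these applications succeed.

Given $f\in\mathcal F$, let $a$ be its maximum on the sample, rounded up to a multiple of $\gamma$. By (6) and $\gamma m\ge1$, each of our $O(\log(1/\gamma))$ values of $\rho$ satisfies
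$$\rho\,\mu(f>a+\rho)=O\Big(\frac{\gamma m\,(\log^2M_0+\log(1/\zeta))}{M_0}\Big).$$
For a suitable $M_0=m\lambda^{O(1)}$ these terms sum to at most $\gamma/4$. Since $f-a\le2$, integrating the tail gives
$$\mathbb E_\mu f\le a+32\gamma+4\sum_\rho\rho\,\mu(f>a+\rho)\le\max_{\text{sample}}f+34\gamma.$$
Finally, let $q$ range over probability vectors on the sample. By the minimax theorem,
$$\min_q\|W\mu-Wq\|_\infty=\max_{f\in\mathcal F}\Big(\mathbb E_\mu f-\max_{\text{sample}}f\Big)\le34\gamma.\qquad\square$$

PROOF OF LEMMA 3: Let the list be $y_1,\dots,y_k$, and put $w_x=(W(x,y_i))_{i\le k}$. Choose $\beta\in\{-1,1\}^k$ uniformly, and let $P_\beta$ consist of the entries with $\beta_i=1$. Let $Z$ record $|P_\beta|$ and a member of the cover within $\gamma$ of $W\mu_{P_\beta}$, using any fixed member if $P_\beta$ is empty. Then $Z$ takes at most $(k+1)2^h$ values and determines $WP_\beta$ within $\gamma k$.

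Put $\bar\beta=\mathbb E[\beta\mid Z]$ and
$$\Sigma=\mathbb E\,\mathrm{Cov}(\beta\mid Z)=I-\mathbb E\,\bar\beta\bar\beta^{\top}.$$
We have $0\preceq\Sigma\preceq I$, and hence $\Sigma^2\preceq\Sigma$. The value $\langle w_x,\beta\rangle$ differs from $2(WP_\beta)(x)$ by a constant. Therefore, for every $x$,
$$\|\Sigma w_x\|_2^2\le w_x^{\top}\Sigma w_x=\mathbb E\,\mathrm{Var}\big(\langle w_x,\beta\rangle\mid Z\big)\le4\gamma^2k^2.\tag{7}$$

Pinsker's inequality bounds $\mathbb E\bar\beta_i^2$ by twice the mutual information $\mathrm I(\beta_i;Z)$, measured in nats. The signs are independent, so by (1),
$$\sum_i(1-\Sigma_{ii})\le2\sum_i\mathrm I(\beta_i;Z)\le2\,\mathrm I(\beta;Z)\le k/8.$$
Thus the set $J=\{i:\Sigma_{ii}\ge1/2\}$ has at least $3k/4$ elements.

For $i\in J$, let $u_i$ be the $i$th column of $\Sigma$ divided by $\Sigma_{ii}$. Its $i$th entry is 1, and $\|u_i\|_2^2\le1/\Sigma_{ii}\le2$. So the negatives of its other entries form a coefficient vector of norm at most 1 on the other $k-1$ points. The corresponding residual for $y_i$ is
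$$r_i(x)=\langle w_x,u_i\rangle=\frac{(\Sigma w_x)_i}{\Sigma_{ii}}.$$

By (7), $\sum_{i\in J}r_i(x)^2\le16\gamma^2k^2$ for every $x$. In particular, $\|r_i\|_\infty\le4\gamma k$ for all $i\in J$. Averaging over $\nu$ shows that at most $k/4$ indices in $J$ have $\mathbb E_\nu r_i^2>64\gamma^2k$. The remaining indices, at least $k/2$ of them, are represented. □
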